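\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[tworuled,linesnumbered,noline,noend]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\kS}{\kappa_{\mathrm S}}
\newcommand{\kB}{\kappa_{\mathrm B}}

\begin{document}
\title{\textbf{Tight Prophet Inequalities for Gain from Trade\\ with a Single Buyer or a Single Seller}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{prophet trading}, introduced by Chen, Hu, Wang and Ye, $n$ buyers and $m$ sellers with i.i.d.\ prices from a known distribution visit a trader in uniformly random order. The trader's expected gain from trade is compared with that of a prophet. Chen et al.\ gave a $2$-competitive threshold algorithm and sharper guarantees in special cases, with a matching lower bound only for $n=m=1$. We study how far these guarantees can be improved.

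With a single seller or a single buyer, we determine the optimal competitive ratio at every market size, as the root of an explicit recursion. The two ratios converge to constants $\kS\in[1.31,1.34]$ and $\kB\in[1.63,1.65]$, which we characterize by differential equations. The previous guarantees were $1.58$ and $1.76$. For every $k\ge2$, one buyer with $k$ sellers is strictly harder than one seller with $k$ buyers. The single-buyer ratio always exceeds the golden ratio, so the single-seller guarantee $e/(e-1)$ cannot be extended to that case.

For general markets, the uniform guarantee $2$ improves to $2\sqrt2-1$ when $n+m\ge3$, and to $\kB+o(1)$ as $n+m\to\infty$. Neither constant can be lowered. Finally, for all $n$ and $m$, we show that the refined bound of Chen et al.\ is exactly the best ratio that their one-item algorithm can achieve under any choice of its threshold.
\end{abstract}

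\section{Introduction}

A prophet inequality measures what is lost by deciding without knowledge of the future. If one item is to be sold to a sequence of buyers with independent offers, the loss is at most a factor of $2$ \cite{KS77}. If the offers are also identically distributed, the sharp factor is about $1.342$ \cite{HK82,Ker86,CFHOV17}. This paper looks for the corresponding sharp constants when the item has to be bought online before it can be sold.

\paragraph{Prophet trading model.}
We work in the model of Chen, Hu, Wang and Ye \cite{CHWY26}. A trader with no initial stock meets $n$ buyers and $m$ sellers in uniformly random order. Each of these agents offers to trade one item, at a price drawn independently from a common known distribution, and the trader accepts or declines on the spot. Its \emph{gain from trade} (GFT) is its revenue less its spending. We write $C_{n,m}$ for the best competitive ratio that an online algorithm can achieve against a prophet who foresees the order and the prices.

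Chen et al.\ analyze an algorithm that uses one fixed threshold and holds at most one item. They bound its ratio by an explicit quantity $R_{n,m}\le2$, which is symmetric in $n$ and $m$. This bound tends to $2$ in large balanced markets, and to $2e^2/(e^2+1)\approx1.76$ when one side is a single agent and the other side grows. For a single seller, an adaptive threshold brings the limit down to $e/(e-1)\approx1.58$. Their only lower bound, taken from Correa et al.\ \cite{CCDHOS23}, gives $C_{1,1}=2$. They ask for adaptive algorithms, beginning with the single-buyer case, and for lower bounds matching their special-case guarantees.

\paragraph{Our contributions.}
Our main result determines $C_{n,1}$ and $C_{1,m}$ for every $n$ and $m$ (Theorem~\ref{thm:exact}). One recursion produces the ratio, an algorithm that attains it, and finitely supported distributions showing that no algorithm does better. We also identify the limits $\kS$ and $\kB$ of the two sequences.

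The symmetry of $R_{n,m}$ is not shared by the optimal ratio: we prove that $C_{k,1}<C_{1,k}$ for every $k\ge2$. When a lone seller arrives, the trader learns how many selling opportunities remain. A trader waiting for a lone buyer does not know how many buying opportunities remain. Three-point distributions already turn this uncertainty into the bound
\[
C_{1,m}>\varphi:=\frac{1+\sqrt5}{2}\approx1.618\qquad\text{for every }m.
\]

Single-buyer markets also decide how far the general guarantee of $2$ can be lowered. Among all markets with at least three agents, the largest value of $C_{n,m}$ is $C_{1,2}=2\sqrt2-1$. As the total number of agents grows, the largest value tends to $\kB$.

Lastly, we show that $R_{n,m}$ is tight for the one-item fixed-threshold algorithm for all $n$ and $m$, even if the threshold is tailored to the distribution. The hard instance comes from a theorem of Ball on log-concave functions. Table~\ref{tab:results} collects these results.

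\begin{table}[H]
\caption{Optimal ratios in prophet trading. All rows but the first concern arbitrary online algorithms.}\label{tab:results}
\centering\small
\begin{tabular}{cccc}
\hline
Setting & Bound in \cite{CHWY26} & Optimal ratio & Reference\\
\hline
one item, one threshold, any $n,m$ & $R_{n,m}$ & $R_{n,m}$ & Theorem~\ref{thm:fixed}\\
$m=1$ or $n=1$, any size & at most $R_{n,m}$ & root of a recursion & Theorem~\ref{thm:exact}\\
$m=1$, $n\to\infty$ & $\approx1.58$ & $\kS\in[1.31,1.34]$ & Theorem~\ref{thm:seller}\\
$n=1$, $m\to\infty$ & $\approx1.76$ & $\kB\in[1.63,1.65]$ & Theorem~\ref{thm:buyer}\\
worst market with $n+m\ge3$ & $2$ & $2\sqrt2-1\approx1.83$ & Theorem~\ref{thm:worst}\\
worst market as $n+m\to\infty$ & $2$ & $\kB$ & Theorem~\ref{thm:worst}\\
\hline
\end{tabular}
\end{table}

\paragraph{Related work.}
After \cite{CHWY26}, the closest work is on the i.i.d.\ prophet inequality. Hill and Kertz \cite{HK82} characterized its finite-horizon constants by a recursion, and Kertz \cite{Ker86} found their limit. Correa et al.\ \cite{CFHOV17} attained the limiting ratio by writing the prophet's value as an integral over quantiles and assigning an interval of quantiles to each step. Our optimal algorithms use their partition idea. Our matching instances are dual solutions, in the spirit of Jiang, Ma and Zhang \cite{JMZ23}. Two features of trading change the answer: the horizon is random, and both players' rewards are measured net of the mean price. Prophet inequalities with an unknown random horizon, without the second feature, are studied in \cite{HKS07,ABGMW20,GMS24}. The guarantees there hold over classes of horizon distributions, such as the factor $2$ for increasing hazard rates.

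In the trading prophets problem \cite{CCDHOS23}, each price can be used either to buy or to sell. The lower bound there has a typical price and two rare extreme prices, and our three-point instances are asymmetric versions of it. Aggarwal et al.\ \cite{AGWZ26a,AGWZ26b} allow distinct buying and selling prices and assume initial stock. Anunrojwong et al.\ \cite{AKK26} study regret under a storage constraint. Trading in random order without a known distribution is treated in \cite{KL18,CHWXY26}. These models differ from ours, and we know of no earlier determination of $C_{n,m}$ for any $(n,m)\ne(1,1)$.

\paragraph{Paper organization.}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:general} treats threshold algorithms for general $n$ and $m$. Section~\ref{sec:special} solves the single-seller and single-buyer cases and identifies the hardest markets. Section~\ref{sec:conclusion} lists open questions. The longer calculations are in the appendices.

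\section{Preliminaries}\label{sec:pre}

\paragraph{Prophet trading.}
Each of the $m\ge1$ sellers has one item, and each of the $n\ge1$ buyers wants one. Items are identical. The prices are i.i.d.\ with distribution function $F$ and are independent of the uniformly random arrival order. We assume that a price $X$ is nonnegative and nonconstant, with finite mean $\mu$. The trader knows $n$, $m$ and $F$, sees each agent's type and price on arrival, and may randomize. It starts with no items, can sell only items that it holds, and receives nothing for leftover stock.

Let $\be[\alg]$ and $\be[\opt]$ be the expected GFTs of an online algorithm and of the prophet. The optimal competitive ratio is
\[
C_{n,m}:=\sup_F\frac{\be[\opt]}{\sup_{\alg}\be[\alg]}.
\]
Throughout, we put
\[
\rho:=\frac{n+1}{n+m+2},\qquad \bar\rho:=1-\rho,\qquad \lambda:=(m+1)\rho=(n+1)\bar\rho,
\]
and
\[
K(x):=\int_0^1(1-t)(1-xt)^{m-1}\bigl(1-(1-x)t\bigr)^{n-1}\diff t .
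\]

\begin{theorem}[{\cite[Theorem 3.4 and Corollary 4.5]{CHWY26}}]\label{thm:known}
For all $n,m\ge1$, we have $C_{n,m}\le R_{n,m}:=1/(\lambda K(\rho))\le2$. Moreover,
\[
R_{1,m}=\frac{2m}{m-1+(m+1)^{m+1}/(m+3)^m}.
\]
\end{theorem}

\paragraph{Price distributions.}
Write each price as $X=F^{-1}(U)$, where the \emph{rank} $U$ is uniform on $[0,1]$. The trader can generate $U$ from $X$ by breaking ties at random. The \emph{profile} of $F$ is
\[
D(x):=\be[(\mu-X)\bo_{U\le x}]=\be[(X-\mu)\bo_{U>x}],\qquad 0\le x\le1.
\]
It is concave, vanishes at $0$ and $1$, and is positive in between. Conversely, any piecewise linear function $D$ with these properties is the profile of the price $D'(0)-D'(U)$, which has one atom for each linear piece.

Let $\Gamma(p,x):=\min\{p,x\}-px$. Since $\mu-X=\int_0^\infty(\bo_{U\le F(t)}-F(t))\diff t$, we have
\begin{equation}\label{eq:layer}
D(x)=\int_0^\infty\Gamma(F(t),x)\diff t .
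\end{equation}

\section{General trading}\label{sec:general}

This section gives the exact ratio of one-item threshold trading. It also gives upper bounds for markets with at least two agents on each side, which will show that these markets are not the hardest.

\subsection{The prophet}

Given $p\in[0,1]$, call a seller \emph{active} if its rank is at most $p$, and a buyer \emph{active} if its rank exceeds $p$. Let $I\sim\mathrm{Bin}(n,1-p)$ and $J\sim\mathrm{Bin}(m,p)$ count the active buyers and sellers. Let $Z$ be the largest number of disjoint pairs consisting of an active seller and a later active buyer, and put $M(p):=\be[Z]$.

\begin{lemma}\label{lem:prophet}
We have $\be[\opt]\le\int_0^\infty M(F(t))\diff t$, with equality if $\min\{n,m\}=1$. Moreover,
\begin{equation}\label{eq:tent}
M(p)\le\min\Bigl\{\frac{nm}{n+1}\,p,\ \frac{nm}{m+1}\,(1-p)\Bigr\}=\frac{nm}{\lambda}\,\Gamma(p,\rho).
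\end{equation}
In particular, $\be[\opt]\le nmD(\rho)/\lambda$.
\end{lemma}
\begin{proof}
Pair each of the prophet's sales with the purchase of the item sold. A pair with purchase price $s$ and sale price $b$ gains at most $\int_0^\infty\bo_{s\le t<b}\diff t$. The pairs counted at a given $t$ are active for $p=F(t)$, which gives the first inequality. If one side is a single agent, the pair formed with its best available partner is active whenever any pair is. Equality follows.

A given seller is followed by some buyer with probability $n/(n+1)$, and a given buyer is preceded by some seller with probability $m/(m+1)$. This proves \eqref{eq:tent}. The last claim, which restates \cite[Lemma 3.1]{CHWY26}, follows from \eqref{eq:layer}.
\end{proof}

\subsection{The threshold algorithm}

Algorithm~\ref{alg:threshold} has a quantile $x$ and a capacity $c\in\{1,\infty\}$. It tracks its stock $h$ and the number $r$ of buyers not yet processed. For $c=1$ and $x=\rho$ it is the algorithm of \cite{CHWY26}. Changing their threshold or their tie-breaking probability amounts to changing $x$.

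\begin{algorithm}[ht]
\caption{\sc Threshold trading}\label{alg:threshold}
$h\leftarrow0$, $r\leftarrow n$\;
\ForEach{\em arriving agent, with rank $U$}{
 \uIf{\em the agent is a seller}{
   \lIf{\em $h<\min\{c,r\}$ and $U\le x$}{buy and set $h\leftarrow h+1$}
 }
 \Else{
   \lIf{\em $h\ge1$ and $(U>x$ or $h=r)$}{sell and set $h\leftarrow h-1$}
   $r\leftarrow r-1$\;
 }
}
\end{algorithm}

The first formula below extends \cite[Lemmas 3.2 and 3.3]{CHWY26} to every quantile.

\begin{lemma}\label{lem:threshold}
For $0<x<1$, Algorithm~\ref{alg:threshold} satisfies
\[
\be[\alg]=nmK(x)D(x)\quad\text{if }c=1,\qquad
\be[\alg]=\frac{M(x)}{x(1-x)}\,D(x)\quad\text{if }c=\infty .
\]
For $x\in\{0,1\}$, its expected GFT is zero.
\end{lemma}
\begin{proof}
Since $h\le r$ throughout, every item bought is sold. We may therefore subtract $\mu$ from all prices. Let $e_1$, $e_2$ and $e_3$ be the expected numbers of sellers who find $h<\min\{c,r\}$, of buyers who find $1\le h<r$, and of buyers who find $h=r$. An agent's rank is independent of the state that it finds. So an agent of the first two kinds, which we call a \emph{free decision}, contributes $D(x)$ in expectation, and an agent of the third kind contributes zero. Thus $\be[\alg]=(e_1+e_2)D(x)$, which settles $x\in\{0,1\}$.

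Equating purchases and sales gives $xe_1=(1-x)e_2+e_3$. The expected number of sales to active buyers (for $p=x$) is $Q=(1-x)(e_2+e_3)$. Hence $e_1+e_2=Q/(x(1-x))$.

To compute $Q$, consider an auxiliary trader with stock $h'$ that ignores $r$. It buys from each active seller if $h'<c$ and sells to each active buyer if $h'\ge1$. By induction, $h=\min\{h',r\}$ at all times, so both traders serve the same active buyers.

Suppose $c=\infty$. The number of active buyers that the auxiliary trader misses is the largest excess of active buyers over active sellers in a prefix of the order. No pairing misses fewer, so $Q=M(x)$.

Suppose $c=1$. The auxiliary trader serves an active buyer exactly when the preceding active agent is a seller. Given $I,J\ge1$, this happens $IJ/(I+J)$ times in expectation. Size-biasing the two binomials gives $Q=nmx(1-x)\be[1/W]$, where
\[
W=2+\mathrm{Bin}(n-1,1-x)+\mathrm{Bin}(m-1,x)
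\]
with independent summands. Finally, $\be[1/W]=\int_0^1\be[(1-t)^{W-1}]\diff t=K(x)$.
\end{proof}

We need one distribution that defeats all quantiles at once. It comes from the convexity of $1/K$, which follows from the case $p=1$ of a theorem of Ball.

\begin{theorem}[\cite{Ball88}]\label{thm:ball}
Let $\Phi:\mathbb R^d\to[0,\infty)$ be even and log-concave, with $0<\int\Phi<\infty$. Then $\|z\|:=\bigl(\int_0^\infty\Phi(tz)\diff t\bigr)^{-1}$, with $\|0\|:=0$, is a norm on $\mathbb R^d$.
\end{theorem}

\begin{theorem}\label{thm:fixed}
For all $n,m\ge1$ and $\epsilon>0$, there is a distribution on $\{0,1,2\}$ for which Algorithm~\ref{alg:threshold} with $c=1$ satisfies $\be[\opt]\ge(R_{n,m}-\epsilon)\,\be[\alg]$ for every $x\in[0,1]$.
\end{theorem}
\begin{proof}
Let
\[
\Phi(z_1,z_2):=(1-|z_1|-|z_2|)(1-|z_1|)^{m-1}(1-|z_2|)^{n-1}
\]
if $|z_1|+|z_2|<1$, and let $\Phi:=0$ elsewhere. On this convex set $\Phi$ is a product of positive concave functions, so Theorem~\ref{thm:ball} applies. The resulting norm satisfies $\|(x,1-x)\|=1/K(x)$.

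Let $az_1+bz_2$ be a supporting functional of the norm at $(\rho,\bar\rho)$. The norm is invariant under a change of sign of either coordinate, so $a,b\ge0$. We obtain
\begin{equation}\label{eq:support}
K(x)\bigl(ax+b(1-x)\bigr)\le1\quad\text{for }0\le x\le1,\qquad\text{with equality at }x=\rho.
\end{equation}

For small $\delta>0$, let the price be $2$ with probability $\delta a$, be $0$ with probability $\delta b$, and be $1$ otherwise. By \eqref{eq:layer},
\[
D(x)=\Gamma(1-\delta a,x)+\Gamma(\delta b,x)\le\delta\bigl(ax+b(1-x)\bigr).
\]
Lemma~\ref{lem:threshold} and \eqref{eq:support} give $\be[\alg]\le\delta nm$ for every $x$.

Suppose that exactly one price differs from $1$. The prophet gains $1$ if that price is $2$ and belongs to a buyer preceded by a seller, or if it is $0$ and belongs to a seller followed by a buyer. As $\delta\to0$, therefore,
\[
\frac{\be[\opt]}{\delta nm}\ge\frac{a}{m+1}+\frac{b}{n+1}-O(\delta)
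=\frac{a\rho+b\bar\rho}{\lambda}-O(\delta)=R_{n,m}-O(\delta).\qedhere
\]
\end{proof}

In particular, the fixed-threshold guarantees of \cite{CHWY26} for balanced, single-seller and single-buyer markets cannot be improved by another analysis or another threshold.

Removing the capacity limit does help. By Lemmas~\ref{lem:prophet} and \ref{lem:threshold}, Algorithm~\ref{alg:threshold} with $c=\infty$ and $x=\rho$ shows that
\begin{equation}\label{eq:gamma}
\frac1{C_{n,m}}\ge\gamma_{n,m}:=\frac{\lambda M(\rho)}{nm\rho\bar\rho}=\frac{n+m+2}{nm}\,M(\rho).
\end{equation}
Appendix~\ref{app:gamma} proves the following estimates. They are not meant to be tight.

\begin{lemma}\label{lem:gamma}
Let $n,m\ge2$.
\begin{enumerate}[(a),nosep]
\item If $(n,m)\ne(2,2)$, then $\gamma_{n,m}\ge23/42$, and hence $C_{n,m}<2\sqrt2-1$.
\item If $n+m$ is sufficiently large, then $\gamma_{n,m}>0.619$, and hence $C_{n,m}<\varphi$.
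\end{enumerate}
\end{lemma}

\section{Special cases}\label{sec:special}

We now allow arbitrary online algorithms. Until Section~\ref{sec:worst}, one side of the market is a single agent, the other side has $k$ agents, and $N:=k+1$. We first treat the two cases together, as stopping problems.

\subsection{The optimal ratio at every size}

With a single buyer, position $i$ of the arrival order is \emph{open} if the first $i$ agents are sellers and the trader has bought from none of the first $i-1$. To \emph{stop} there is to buy. With a single seller, position $i$ is \emph{open} if the $i$-th agent is the seller, or is a buyer who finds the trader holding the item. To \emph{stop} there is to decline the seller or to sell to the buyer; not to stop is to buy or to keep the item.

A \emph{schedule} is a vector $(x_1,\dots,x_k)\in[0,1]^k$. Algorithm~\ref{alg:schedule} stops at an open position $i$ with probability $x_i$, on the most favorable prices.

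\begin{algorithm}[ht]
\caption{\sc Trading by a schedule}\label{alg:schedule}
\uIf{\em there is a single buyer}{
 at each open position $i\le k$, stop if and only if the rank is at most $x_i$\;
 if an item is held when the buyer arrives, sell it\;
}
\Else{
 at each open position $i\le k$, stop if and only if the rank exceeds $1-x_i$\;
 if position $N$ is open, stop there\;
}
\end{algorithm}

The \emph{weights} of a schedule are defined by
\begin{equation}\label{eq:weights}
a_{i+1}=\alpha_i(1-x_i)a_i+\beta .
\end{equation}
The parameters, and the function $H$ that will measure the gain from stopping, are as follows.
\[
\begin{array}{l|cccc}
 & a_1 & \alpha_i & \beta & H(x)\\ \hline
\text{single buyer} & k & (k-i)/(k+1-i) & 0 & D(x)\\
\text{single seller} & 1 & 1 & 1 & D(1-x)
\end{array}
\]
For a single buyer, \eqref{eq:weights} gives $a_i=(N-i)y_i$, where $y_i:=\prod_{j<i}(1-x_j)$. Finally, put
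\[
f_k(p):=\sum_{j=1}^k\bigl((1-p)-(1-p)^{j+1}\bigr),\qquad
\nu_k(x):=-f_k''(x)=\sum_{j=1}^kj(j+1)(1-x)^{j-1}.
\]
Note that $\int_0^1\nu_k=k(k+3)/2$ and $\int_0^1x\nu_k(x)\diff x=k$.

\begin{lemma}\label{lem:reduction}
In both markets, the prophet and Algorithm~\ref{alg:schedule} satisfy
\[
N\,\be[\opt]=\int_0^1H(x)\nu_k(x)\diff x,\qquad N\,\be[\alg]=\sum_{i=1}^ka_iH(x_i).
\]
For every distribution and every online algorithm, some schedule does at least as well.
\end{lemma}
\begin{proof}
The number of possible partners of the lone agent is uniform on $\{0,\dots,k\}$. Hence $NM(p)=f_k(p)$ for a single buyer, and $NM(p)=f_k(1-p)$ for a single seller. We also have $f_k(p)=\int_0^1\Gamma(p,x)\nu_k(x)\diff x$, because both sides vanish at $0$ and $1$ and have the same second derivative. The first formula follows from Lemma~\ref{lem:prophet}, \eqref{eq:layer} and $\Gamma(1-p,x)=\Gamma(p,1-x)$.

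Now take any online algorithm. Prices are nonnegative, so the following changes do not reduce its GFT. With a single buyer, drop all purchases except a first one made before the buyer arrives, and always sell that item. With a single seller, always stop at position $N$ if it is open.

Let $a_i/N$ be the probability that position $i$ is open. Let $x_i$ be the conditional probability of stopping there, chosen arbitrarily if $a_i=0$. These numbers obey \eqref{eq:weights}, with the stated value of $a_1$. Indeed, with a single buyer, $i$ initial sellers are followed by another seller with probability $\alpha_i$, whatever their prices. With a single seller, position $i+1$ is open if it is the seller's position, or if position $i$ was open and the trader did not stop.

Let $X_i$ be the price at position $i$. With a single buyer, the buyer's price is independent of the purchase. So $\be[\alg]$ is the sum over $i\le k$ of $\be[(\mu-X_i)\bo_{\text{stop at }i}]$. With a single seller, the GFT is the price at the stopping position minus the seller's price, also when the seller is declined. So $\be[\alg]$ is the sum over $i\le N$ of $\be[(X_i-\mu)\bo_{\text{stop at }i}]$, and the term $i=N$ vanishes.

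In both cases $X_i$ is independent of whether position $i$ is open. The $i$-th term is therefore at most $a_iH(x_i)/N$, with equality if the trader stops on the most favorable fraction $x_i$ of the ranks.
\end{proof}

Our lower bounds use functions $H$ that do not vanish at the endpoints. They are limits of distributions with one rare high price and one rare low price.

\begin{lemma}\label{lem:truncate}
Let $H^*$ be positive, concave and piecewise linear on $[0,1]$, with $d$ pieces. Suppose that $\sum_{i\le k}a_iH^*(x_i)\le V$ for every schedule. Then the optimal ratio is at least $V^{-1}\int_0^1H^*\nu_k$, even over distributions with at most $d+2$ atoms.
\end{lemma}
\begin{proof}
For $\epsilon>0$, the function $H(x)=\min\{H^*(x),x/\epsilon,(1-x)/\epsilon\}$ arises from a distribution with at most $d+2$ atoms. By Lemma~\ref{lem:reduction}, every algorithm has $N\be[\alg]\le V$. As $\epsilon\to0$, we have $N\be[\opt]\to\int_0^1H^*\nu_k$.
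\end{proof}

Define a continuous function $\Lambda_k$ on $[0,\infty)$ by
\[
\Lambda_k\Bigl(\int_0^\xi\nu_k\Bigr):=\int_0^\xi x\nu_k(x)\diff x\quad(0\le\xi\le1),
\qquad \Lambda_k(w):=k\quad\Bigl(w\ge\frac{k(k+3)}2\Bigr).
\]
Given $R>0$, start from $w_0=0$ and the tabulated $a_1$. For $i=1,\dots,k$, compute
\begin{equation}\label{eq:recursion}
w_i=w_{i-1}+Ra_i,\qquad
x_i=\frac{\Lambda_k(w_i)-\Lambda_k(w_{i-1})}{Ra_i},\qquad
a_{i+1}=\alpha_i(1-x_i)a_i+\beta .
\end{equation}

\begin{theorem}\label{thm:exact}
For every $k\ge1$ and each of the two markets, exactly one $R>0$ gives $w_k=k(k+3)/2$ in \eqref{eq:recursion}. This value is $C_{1,k}$ for a single buyer and $C_{k,1}$ for a single seller. Algorithm~\ref{alg:schedule} with the resulting schedule is $R$-competitive for every distribution. No online algorithm has a smaller ratio, even over distributions with at most $k+2$ atoms.
\end{theorem}
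\begin{proof}
\emph{Existence.} We have $0\le\Lambda_k'<1$ almost everywhere. By induction, $0\le x_i<1$ and $0<a_i\le k$ for $i\le k$. So $w_k$ is a continuous function of $R$ with $R\le w_k\le k^2R$, and a root exists. We show that any root $R$ equals the optimal ratio, which also proves uniqueness.

\emph{The algorithm.} Define $0=\xi_0<\xi_1<\dots<\xi_k=1$ by $\int_0^{\xi_i}\nu_k=w_i$. Under the density $\nu_k$, the interval $[\xi_{i-1},\xi_i]$ has mass $Ra_i$ and barycenter $x_i$. For concave $H$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int_0^1H\nu_k\le R\sum_{i=1}^ka_iH(x_i),
\end{equation}
with equality if $H$ is affine on each interval. By Lemma~\ref{lem:reduction}, the schedule is $R$-competitive.

\emph{The lower bound.} We construct such a piecewise affine function for which this schedule is the best one. Put $v_{k+1}=0$, $v_k=1$ and $s_k=0$. For $i=k-1,\dots,1$, put
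\[
s_i:=\alpha_iv_{i+1},\qquad v_i:=v_{i+1}+(1-\xi_i)(s_i-s_{i+1}).
\]
For $i<k$ we have $\alpha_i\ge\alpha_{i+1}\ge0$, $\alpha_i>0$ and $\xi_i<1$. Thus $v_{i+1}>v_{i+2}\ge0$ implies $s_i>s_{i+1}$, and then $v_i>v_{i+1}$. By backward induction, both sequences are strictly decreasing. Let
\[
\ell_i(x):=v_i-(1-x)s_i,\qquad H^*:=\min_{1\le i\le k}\ell_i .
\]
The slopes of these lines decrease strictly, and $\ell_i(\xi_i)=\ell_{i+1}(\xi_i)$ by the choice of $v_i$. Hence $H^*=\ell_i$ on $[\xi_{i-1},\xi_i]$. Moreover $H^*>0$ on $[0,1]$, because $\ell_i\ge v_i-v_{i+1}$ there.

Take any schedule $x'$, with weights $a'$. By \eqref{eq:weights}, $a_i'(1-x_i')s_i=(a_{i+1}'-\beta)v_{i+1}$. The following sum therefore telescopes to a value that does not depend on the schedule:
\begin{equation}\label{eq:telescope}
\sum_{i=1}^ka_i'\ell_i(x_i')=a_1v_1+\beta\sum_{i=2}^kv_i=:V .
\end{equation}
Since $H^*\le\ell_i$, every schedule has $\sum_ia_i'H^*(x_i')\le V$. For the schedule from \eqref{eq:recursion}, we have $H^*(x_i)=\ell_i(x_i)$ and equality in \eqref{eq:jensen}. Thus $\int_0^1H^*\nu_k=RV$, and Lemma~\ref{lem:truncate} completes the proof.
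\end{proof}

The prophet's formula in Lemma~\ref{lem:reduction} is the same in the two markets. The optimal ratios are nevertheless different.

\begin{corollary}\label{cor:asymmetry}
For every $k\ge2$, we have $C_{k,1}<C_{1,k}$.
\end{corollary}
\begin{proof}
Take $H^*$, $\ell_i$ and $V$ from the proof above for a single seller. Take the intervals and the numbers $x_j$ and $y_j$ for a single buyer. The $j$-th of these intervals has mass $C_{1,k}(N-j)y_j$ and barycenter $x_j$. On it, bound $H^*$ by the average of the $N-j$ lines $\ell_j,\dots,\ell_k$. The bound is strict near $0$, where $H^*<\ell_2$. Therefore
\[
C_{k,1}V=\int_0^1H^*\nu_k<C_{1,k}\sum_{i=1}^k\sum_{j\le i}y_j\ell_i(x_j)=C_{1,k}\sum_{i=1}^ka_i'\ell_i(x_i'),
\]
where $a_i':=\sum_{j\le i}y_j$ and $x_i':=\sum_{j\le i}y_jx_j/a_i'$. We have $a_1'=1$ and $a_{i+1}'=(1-x_i')a_i'+1$, so $a'$ is the vector of single-seller weights of $x'$. By \eqref{eq:telescope}, the last sum equals $V$.
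\end{proof}

\subsection{Single-seller trading}

As $k\to\infty$, the rescaled functions $\Lambda_k$ converge to
\[
\Lambda(w):=\sup_{q\ge0}\Bigl\{g(q)-q\Bigl(\frac12-w\Bigr)\Bigr\}\quad\Bigl(0\le w\le\frac12\Bigr),
\qquad\text{where}\quad g(q):=\int_0^1(1-e^{-qt})\diff t ,
\]
and \eqref{eq:recursion} becomes a differential equation.

\begin{theorem}\label{thm:seller}
There is exactly one $R>0$ for which the problem
\begin{equation}\label{eq:S}
w'=Rt-\Lambda(w),\qquad w(0)=0,\quad w(1)=\tfrac12
\end{equation}
has a nondecreasing solution $w(t)$ on $[0,1]$. Call it $\kS$. Then $C_{n,1}\to\kS$ as $n\to\infty$, and $1.31\le\kS\le1.34$.
\end{theorem}

Appendix~\ref{app:limits} proves the characterization, and Appendix~\ref{app:numerics} proves the numerical bounds.

\subsection{Single-buyer trading}

The recursion has a closed-form solution when there are two sellers.

\begin{corollary}\label{cor:two}
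$C_{1,2}=2\sqrt2-1$.
\end{corollary}
\begin{proof}
Here $\nu_2(x)=8-6x$ and $a_1=2$. Take $R=2\sqrt2-1$ and $\xi=2-\sqrt2$. Then $w_1=2R=8\xi-3\xi^2$, so $\Lambda_2(w_1)=4\xi^2-2\xi^3=12\sqrt2-16$. Since $a_2=1-x_1$, we get $w_2=3R-\Lambda_2(w_1)/2=5$, as Theorem~\ref{thm:exact} requires.
\end{proof}

A simple instance explains most of the difficulty. Nearly all prices are equal, and the rest are very high or very low. To be ready for a high-priced buyer, the trader must buy early. It then has no use for a cheap seller who comes later.

\begin{theorem}\label{thm:golden}
For every $m\ge1$, we have $C_{1,m}>\varphi$, even over distributions with three atoms.
\end{theorem}
\begin{proof}
Let $r=\lfloor m/\varphi\rfloor\le m-1$ and $H^*(x)=1+rx$. Then
\[
\int_0^1H^*\nu_m=\frac{m(m+1)}2+m(r+1).
\]
Every schedule has $\sum_{i\le m}a_ix_i=\sum_{i\le m}(N-i)(y_i-y_{i+1})=m-\sum_{i=2}^Ny_i$. Since $0\le y_i\le1$,
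\begin{align*}
\sum_{i=1}^ma_iH^*(x_i)&=m(r+1)+\sum_{i=2}^N(N-i-r)y_i\\
&\le m(r+1)+\frac{(m-r)(m-r-1)}2=\frac{m(m+1)+r(r+1)}2 .
\end{align*}
Lemma~\ref{lem:truncate} now gives
\[
C_{1,m}\ge\frac{m(m+1)+2m(r+1)}{m(m+1)+r(r+1)} .
\]
As $\varphi-1=1/\varphi$, this exceeds $\varphi$ exactly when $(r+1)(2m-\varphi r)>m(m+1)/\varphi$. Write $r=m/\varphi-\delta$ with $0\le\delta<1$. The left side is then $m^2/\varphi+m+\varphi\delta(1-\delta)$, and the inequality holds.
\end{proof}

Since $\varphi>e/(e-1)$, the asymptotic single-seller guarantee of \cite{CHWY26} is unattainable with a single buyer. The exact limit is slightly larger than $\varphi$.

\begin{theorem}\label{thm:buyer}
There is exactly one $R>0$ for which the problem
\begin{equation}\label{eq:B}
w'=R-\Lambda(w)-u=(1-t)u'\ \ \text{a.e.},\qquad w(0)=u(0)=0,\quad w(1)=\tfrac12
\end{equation}
has a solution on $[0,1]$ with $w(t)$ and $u(t)$ nondecreasing and Lipschitz. Call it $\kB$. Then $C_{1,m}\to\kB$ as $m\to\infty$, and $1.63\le\kB\le1.65$.
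\end{theorem}

The proof is again in Appendices~\ref{app:limits} and \ref{app:numerics}.

\subsection{The hardest markets}\label{sec:worst}

We return to general $n$ and $m$. Appendix~\ref{app:small} handles the markets not yet covered.

\begin{lemma}\label{lem:small}
We have $C_{2,2}\le16/9$, and $C_{1,m}<2\sqrt2-1$ for every $m\ge3$.
\end{lemma}

\begin{theorem}\label{thm:worst}
If $n+m\ge3$, then $C_{n,m}\le2\sqrt2-1$, with equality only for one buyer and two sellers. Moreover,
\[
\lim_{s\to\infty}\ \max_{n+m=s}C_{n,m}=\kB .
\]
\end{theorem}
\begin{proof}
For $n=1$, the first claim follows from Corollary~\ref{cor:two} and Lemma~\ref{lem:small}. Corollary~\ref{cor:asymmetry} then gives strict inequality for $m=1$. Lemmas~\ref{lem:gamma}(a) and \ref{lem:small} give strict inequality for $n,m\ge2$.

For large $s$, Lemma~\ref{lem:gamma}(b), Theorem~\ref{thm:golden} and Corollary~\ref{cor:asymmetry} show that the maximum is attained only at $(n,m)=(1,s-1)$. Theorem~\ref{thm:buyer} gives the limit.
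\end{proof}

\section{Conclusion}\label{sec:conclusion}

For i.i.d.\ prices from a known distribution, we have determined the optimal ratio of prophet trading whenever one side of the market is a single agent. The single-buyer case is the harder of the two, and it fixes the best uniform guarantee both for markets with at least three agents and for large markets. The bound $R_{n,m}$ of Chen et al.\ is exact for one-item trading with a fixed threshold.

We have not determined $C_{n,m}$ for any $n,m\ge2$. There the decisions depend on the stock as well as the position, and the quantile intervals in Theorem~\ref{thm:exact} have no evident order. It would be interesting to know whether $C_{n,m}<C_{m,n}$ whenever $n>m$, and whether $C_{k,1}$ and $C_{1,k}$ decrease with $k$.

\begin{thebibliography}{99}\small
\bibitem{AGWZ26a} G.~Aggarwal, A.~Gupta, Y.~Wang and M.~Zhao. Asymmetric trading prophets. arXiv:2607.01516.
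\bibitem{AGWZ26b} G.~Aggarwal, A.~Gupta, Y.~Wang and M.~Zhao. Nearly tight bounds for asymmetric trading prophets via two-sided OCRS. arXiv:2612.47460.
\bibitem{ABGMW20} R.~Alijani, S.~Banerjee, S.~Gollapudi, K.~Munagala and K.~Wang. Predict and match: Prophet inequalities with uncertain supply. \emph{Proc.\ ACM Meas.\ Anal.\ Comput.\ Syst.}, 4(1), 2020.
\bibitem{AKK26} J.~Anunrojwong, A.~Kumar and R.~Kumar. Trading with the STARS: Algorithm design \& spectrum of fundamental limits for trading with storage. arXiv:2610.07285.
\bibitem{Ball88} K.~Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. \emph{Studia Math.}, 88:69--84, 1988.
\bibitem{CHWXY26} X.~Chen, X.~Hu, C.~Wang, Y.~Xiong and Q.~Ye. Online trading as a secretary problem variant. arXiv:2604.15933.
\bibitem{CHWY26} X.~Chen, X.~Hu, C.~Wang and Q.~Ye. Optimal prophet inequalities for gain from trade. arXiv:2609.30742.
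\bibitem{CCDHOS23} J.~Correa, A.~Cristi, P.~D\"utting, M.~Hajiaghayi, J.~Olkowski and K.~Schewior. Trading prophets. In \emph{EC}, 2023. arXiv:2305.15566.
\bibitem{CFHOV17} J.~Correa, P.~Foncea, R.~Hoeksma, T.~Oosterwijk and T.~Vredeveld. Posted price mechanisms for a random stream of customers. In \emph{EC}, 2017.
\bibitem{GMS24} G.~Giambartolomei, F.~Mallmann-Trenn and R.~Saona. IID prophet inequality with random horizon: Going beyond increasing hazard rates. arXiv:2407.11752.
\bibitem{HKS07} M.~Hajiaghayi, R.~Kleinberg and T.~Sandholm. Automated online mechanism design and prophet inequalities. In \emph{AAAI}, 2007.
\bibitem{HK82} T.~P. Hill and R.~P. Kertz. Comparisons of stop rule and supremum expectations of i.i.d.\ random variables. \emph{Ann.\ Probab.}, 10:336--345, 1982.
\bibitem{JMZ23} J.~Jiang, W.~Ma and J.~Zhang. Tightness without counterexamples: A new approach and new results for prophet inequalities. In \emph{EC}, 2023.
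\bibitem{Ker86} R.~P. Kertz. Stop rule and supremum expectations of i.i.d.\ random variables: A complete comparison by conjugate duality. \emph{J.\ Multivariate Anal.}, 19:88--112, 1986.
\bibitem{KL18} E.~Koutsoupias and P.~Lazos. Online trading as a secretary problem. In \emph{SAGT}, 2018. arXiv:1812.11149.
\bibitem{KS77} U.~Krengel and L.~Sucheston. Semiamarts and finite values. \emph{Bull.\ Amer.\ Math.\ Soc.}, 83:745--747, 1977.
\end{thebibliography}

\clearpage
\appendix

\section{Proof of Lemma~\ref{lem:gamma}}\label{app:gamma}

Take $p=\rho$ in the definitions of $I$, $J$ and $Z$, and put $L=I+J$. We use
\[
\rho\bar\rho=\frac{\lambda}{n+m+2}=\frac{\lambda^2}{(n+1)(m+1)},\qquad \be[L]=2\lambda-1 .
\]

\begin{proof}[Proof of part (a)]
Record the active agents as a word in the letters S (seller) and B (buyer). The auxiliary trader of Lemma~\ref{lem:threshold} with $c=\infty$ serves the last buyer of every consecutive block SB or SSBB. Counting these blocks gives
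\[
\be[Z\mid I,J]\ge\frac{IJ}{L}+\frac{I(I-1)J(J-1)}{L(L-1)(L-2)},
\]
where a fraction with zero numerator is read as zero. Size-biasing the binomials and using \eqref{eq:gamma}, we obtain
\[
\gamma_{n,m}\ge\lambda\,\be\Bigl[\frac1{W_1}\Bigr]+\lambda(n-1)(m-1)\rho\bar\rho\;\be\Bigl[\frac1{W_2^3-W_2}\Bigr],
\]
where $W_j=j+1+\mathrm{Bin}(n-j,\bar\rho)+\mathrm{Bin}(m-j,\rho)$. Both variables have mean $w:=2\lambda$. By Jensen's inequality, the last expectation is at least $w^{-3}$.

The variance of $W_1$ is $v:=(n+m-2)\rho\bar\rho$. Its third central moment is at most $|1-2\rho|\,v$. This is at most $wv/6$, because $|n-m|\le(n+1)(m+1)/3$ for $n,m\ge2$. The Cauchy--Schwarz inequality gives
\[
\be\Bigl[\frac1{W_1}\Bigr]-\frac1w=\frac1{w^2}\,\be\Bigl[\frac{(W_1-w)^2}{W_1}\Bigr]
\ge\frac{v^2}{w^2\,\be[(W_1-w)^2W_1]}\ge\frac{6v}{7w^3}.
\]
Combining these estimates,
\[
\gamma_{n,m}\ge\frac12+\frac{6(n+m-2)+7(n-1)(m-1)}{56(n+1)(m+1)} .
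\]
The right side is at least $23/42$ exactly when $13nm-11(n+m)\ge23$. This holds with equality for $\{n,m\}=\{2,3\}$, and its left side increases in each variable. Finally, $42/23<1.827<2\sqrt2-1$.
\end{proof}

\begin{proof}[Proof of part (b)]
Recall that $I-Z$ is the largest excess of B over S in a prefix of the word. Put $d=\min\{I,J\}$. The reflection principle gives
\begin{equation}\label{eq:reflection}
\bp(Z\le r\mid I,J)=\binom Lr\Big/\binom Ld,\qquad 0\le r\le d .
\end{equation}
This is symmetric in $I$ and $J$, so $\gamma_{n,m}=\gamma_{m,n}$. We may thus assume $m\le n$ and $n\to\infty$.

\emph{The case $m\ge4$.} We have $\sum_{r<d}(L-2r)=IJ+d$. Also $\sum_{r<d}(L-2r)\binom Lr=d\binom Ld$, by telescoping. So \eqref{eq:reflection} implies
\[
\be[Z(L+1-Z)\mid I,J]=\sum_{r<d}(L-2r)\,\bp(Z>r\mid I,J)=IJ .
\]
It follows that
\[
\be[(L+1-2Z)^2]=4\lambda^2+(n+m)\rho\bar\rho-4nm\rho\bar\rho=(5n+5m+4)\rho\bar\rho\le5\lambda .
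\]
Since $\be[L+1]=2\lambda$, we get $M(\rho)\ge\lambda-\sqrt{5\lambda}/2$, and therefore
\[
\gamma_{n,m}\ge\frac{\lambda-\sqrt{5\lambda}/2}{\lambda-1+1/(n+m+2)} .
\]
Here $\liminf\lambda\ge5$, because $1/\lambda=1/(n+1)+1/(m+1)$. For $\lambda\ge5$, the numerator is at least $\frac58(\lambda-1)$, since the difference is $(3\sqrt\lambda-\sqrt5)(\sqrt\lambda-\sqrt5)/8$. Thus $\liminf\gamma_{n,m}\ge5/8$.

\emph{The case $m\in\{2,3\}$.} Now $\bp(J=m)\to1$, and $I$ converges in law to a Poisson variable $P$ of mean $m+1$. Since $Z\le m$, formula \eqref{eq:reflection} gives
\[
M(\rho)\to\sum_{r=0}^{m-1}\be\Bigl[\Bigl(1-\frac{m!\,P!}{r!\,(P+m-r)!}\Bigr)\bo_{P>r}\Bigr]
=\sum_{r=0}^{m-1}\Bigl(\bp(P>r)-\frac{m!\;\bp(P>m)}{r!\,(m+1)^{m-r}}\Bigr).
\]
Hence $\gamma_{n,2}\to(10+23e^{-3})/18>0.6191$ and $\gamma_{n,3}\to(57+315e^{-4})/96>0.65$. Finally, $1/0.619<1.616<\varphi$.
\end{proof}

\section{The limits in Theorems~\ref{thm:seller} and \ref{thm:buyer}}\label{app:limits}

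Put
\[
\omega(q):=\tfrac12-g'(q)=\int_0^1t(1-e^{-qt})\diff t,\qquad
G(q):=g(q)-qg'(q)=\int_0^1\bigl(1-(1+qt)e^{-qt}\bigr)\diff t .
\]
As $q$ runs from $0$ to $\infty$, $\omega$ increases from $0$ to $1/2$ and $G$ increases from $0$ to $1$. Since $g$ is strictly concave, $\Lambda(\omega(q))=G(q)$ and $\Lambda'(\omega(q))=q$. Thus $\Lambda$ is continuous, convex and increasing on $[0,1/2]$, with $\Lambda(0)=0$ and $\Lambda(1/2)=1$. It is continuously differentiable on $[0,1/2)$. We extend it by $\Lambda(w)=1$ for $w>1/2$.

\begin{lemma}\label{lem:exist}
Every limit point $R$ of $(C_{k,1})_{k\ge1}$ admits a nondecreasing solution of \eqref{eq:S}. Every limit point $R$ of $(C_{1,k})_{k\ge1}$ admits a nondecreasing Lipschitz solution of \eqref{eq:B}.
\end{lemma}
\begin{proof}
We have
\[
\int_0^\xi\nu_k=\sum_{j=1}^k(j+1)\bigl(1-(1-\xi)^j\bigr),\qquad
\int_0^\xi x\nu_k(x)\diff x=\sum_{j=1}^k\bigl(1-(1+j\xi)(1-\xi)^j\bigr).
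\]
At $\xi=q/N$, these sums divided by $N^2$ and $N$ converge to $\omega(q)$ and $G(q)$. The functions $\hat\Lambda_k(w):=\Lambda_k(N^2w)/N$ are nondecreasing with values in $[0,1]$. Since $\Lambda$ is continuous and rises from $0$ to $1$, they converge to $\Lambda$ uniformly on $[0,\infty)$.

Let $R_k\in[1,2]$ be the optimal ratio, and run \eqref{eq:recursion} with this value. Let $\hat w_k$ interpolate the points $(i/N,w_i/N^2)$ linearly, and be constant on $[k/N,1]$. Its slope on the $i$-th interval is $R_ka_i/N\in[0,2]$, and $\hat w_k(1)\to1/2$. Note that $R_k\sum_{j<i}a_jx_j=\Lambda_k(w_{i-1})$.

For a single seller, $a_{i+1}=a_i-a_ix_i+1$. Summing gives
\[
\frac{R_ka_i}N=R_k\,\frac iN-\hat\Lambda_k\Bigl(\hat w_k\Bigl(\frac{i-1}N\Bigr)\Bigr).
\]

For a single buyer, $a_{i+1}=a_i-a_ix_i-y_{i+1}$. Let $\hat u_k$ interpolate the points $\bigl(i/N,\ (R_k/N)\sum_{j\le i}y_j\bigr)$ in the same way. Its slope on the $i$-th interval is $R_ky_i\in[0,2]$, and
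\[
\frac{R_ka_i}N=R_k-\hat\Lambda_k\Bigl(\hat w_k\Bigl(\frac{i-1}N\Bigr)\Bigr)-\hat u_k\Bigl(\frac iN\Bigr)=\Bigl(1-\frac iN\Bigr)R_ky_i .
\]
In particular, $\hat w_k(t)=(1-t)\hat u_k(t)+\int_0^t\hat u_k+O(1/N)$.

Take a subsequence with $R_k\to R$. By the Arzel\`a--Ascoli theorem, the interpolants converge uniformly along a further subsequence. Passing to the limit in the integrated forms of these identities gives \eqref{eq:S} or \eqref{eq:B}.
\end{proof}

Convergence of the two sequences now follows once we show that $R$ is unique. We use two comparison lemmas, which also yield the numerical bounds.

\begin{lemma}\label{lem:compS}
Let $w$ solve \eqref{eq:S}. Let $\tilde w\ge0$ satisfy $\tilde w(0)=0$ and $\tilde w'=\tilde Rt-\tilde\Lambda(\tilde w)$ on $[0,1]$, where $\tilde\Lambda\ge\Lambda$ is continuous. If $\tilde w(1)\ge1/2$, then $R\le\tilde R$.
\end{lemma}
\begin{proof}
Suppose that $R>\tilde R$. The function $w-\tilde w$ vanishes at $0$ and is nonpositive at $1$. So it attains a nonpositive minimum at some $t>0$, and its derivative there is at most $0$. But $w(t)\le\tilde w(t)$ implies $w'(t)-\tilde w'(t)\ge(R-\tilde R)t>0$.
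\end{proof}

Taking $\tilde\Lambda=\Lambda$ proves uniqueness in Theorem~\ref{thm:seller}.

For the single-buyer problem, let $P$ be a continuous function. A \emph{$P$-trajectory} is a pair $(w,u)$ of Lipschitz functions on an interval $[0,\tau]\subseteq[0,1]$ such that $w(0)=u(0)=0$ and
\[
w'=P(w)-u=(1-t)u'>0\quad\text{on }[0,\tau).
\]
We regard $t$, $u$ and the speed $v=w'$ as functions of the level $z=w(t)$. Then
\begin{equation}\label{eq:level}
v=P(z)-u,\qquad \frac{\mathrm dt}{\mathrm dz}=\frac1v,\qquad\frac{\mathrm du}{\mathrm dz}=\frac1{1-t}.
\end{equation}

\begin{lemma}\label{lem:compB}
Consider a $P_1$-trajectory and a $P_2$-trajectory, and let $\delta>0$. If $P_1\ge P_2+\delta$ at all levels that both reach, then $u_1\le u_2$ and $v_1\ge v_2+\delta$ at those levels.
\end{lemma}
\begin{proof}
At level $0$ we have $v_1-v_2\ge\delta$. As long as $v_1>v_2$, \eqref{eq:level} gives $t_1\le t_2$, then $u_1\le u_2$, and then $v_1-v_2\ge\delta$. By continuity, $v_1-v_2$ never reaches zero.
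\end{proof}

Let $(w,u)$ solve \eqref{eq:B}. Then $w'=R-\Lambda(w)-u$ is continuous. Let $\tau$ be the first time at which $w=1/2$. On $[0,\tau)$, differentiating $(1-t)u'=R-\Lambda(w)-u$ gives $u''=-\Lambda'(w)u'$, with $u'(0)=R>0$. So $w'>0$ there, and $(w,u)$ is an $(R-\Lambda)$-trajectory on $[0,\tau]$.

We also have $w'(\tau)=0$. If $\tau<1$, this is because $w$ is constant after $\tau$. If $\tau=1$, it is because $w'=(1-t)u'$ with $u'$ bounded. Thus
\begin{equation}\label{eq:fit}
v=0\quad\text{and}\quad u=R-1\qquad\text{at level }1/2 .
\end{equation}
If two values $R_1>R_2$ admitted solutions, Lemma~\ref{lem:compB} would give $v_1\ge R_1-R_2$ at level $1/2$. This contradicts \eqref{eq:fit} and proves uniqueness in Theorem~\ref{thm:buyer}.

\section{The numerical bounds in Theorems~\ref{thm:seller} and \ref{thm:buyer}}\label{app:numerics}

We replace $\Lambda$ by piecewise linear functions, for which the equations can be solved exactly. The numerical values below are rounded evaluations of elementary expressions.

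Let $\theta(t)\ge0$ be a step function, and put $\Theta(t)=\int_0^t\theta$. Given $\tilde R$, define
\begin{align*}
\text{single seller:}\quad&v(t)=\tilde Re^{-\Theta(t)}\int_0^te^{\Theta},& &L=\tilde Rt-v;\\
\text{single buyer:}\quad&v(t)=\tilde R(1-t)e^{-\Theta(t)},\quad\tilde u(t)=\tilde R\int_0^te^{-\Theta},& &L=\tilde R-v-\tilde u .
\end{align*}
Put $\tilde w(t)=\int_0^tv$. In both cases $L(0)=0$ and $L'=\theta\tilde w'$. Hence $L=\tilde\Lambda(\tilde w)$ for a piecewise linear function $\tilde\Lambda$ whose slopes are the values of $\theta$. In the first case, $\tilde w'=\tilde Rt-\tilde\Lambda(\tilde w)$. In the second, $(\tilde w,\tilde u)$ is an $(\tilde R-\tilde\Lambda)$-trajectory.

\paragraph{Upper bounds.}
Each row of Table~\ref{tab:cert} gives the end time $t$ of a step, the value of $\theta$ on that step, and the resulting vertex $(\tilde w,L)$ of $\tilde\Lambda$. For reference,
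\[
\omega(q)=\frac12-\frac{1-(1+q)e^{-q}}{q^2},\qquad G(q)=1+e^{-q}-\frac{2(1-e^{-q})}q .
\]

\begin{table}[H]
\caption{Piecewise linear upper bounds on $\Lambda$.}\label{tab:cert}
\centering\footnotesize
\begin{tabular}{ccc|cccc|cccc}
\hline
&&&\multicolumn{4}{c|}{single seller, $\tilde R=1.34$}&\multicolumn{4}{c}{single buyer, $\tilde R=1.65$}\\
$q$&$\omega(q)$&$G(q)$&$t$&$\theta$&$\tilde w$&$L$&$t$&$\theta$&$\tilde w$&$L$\\
\hline
0.5&.13918&.03265&.46&.24&.13670&.03281&.088&.24&.13738&.03297\\
1&.23576&.10364&.61&.73&.23415&.10395&.159&.73&.23539&.10452\\
2&.35150&.27067&.768&1.45&.35041&.27253&.261&1.45&.35047&.27138\\
3&.41102&.41631&.85&2.4&.41096&.41783&.331&2.45&.41047&.41838\\
5&.46162&.60943&.925&3.8&.46145&.60972&.416&3.8&.46137&.61182\\
10&.49000&.80005&.9755&6.7&.48997&.80076&.501&6.7&.48990&.80294\\
&&&1&20&.50012&1.00381&1&20&.50015&1.00792\\
\hline
\end{tabular}
\end{table}

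In the first six rows, $\tilde w\le\omega(q)$ and $L\ge G(q)$, so these vertices lie above the graph of $\Lambda$. The sixth vertex has $\tilde w<0.49$ and $L>0.8$, and the next slope is $20$, so $\tilde\Lambda(1/2)>1$. Since $\Lambda$ is convex on $[0,1/2]$ and constant afterwards, $\tilde\Lambda\ge\Lambda$. In both cases $\tilde w(1)>1/2$.

Lemma~\ref{lem:compS} now gives $\kS\le1.34$. If $\kB>1.65$, Lemma~\ref{lem:compB} would give the solution of \eqref{eq:B} a positive speed at level $1/2$, contrary to \eqref{eq:fit}.

\paragraph{Lower bounds.}
Let $w$ solve \eqref{eq:S}. By definition, $\Lambda(w)\ge g(\theta)-\theta(1/2-w)$. Hence the derivative of $(1/2-w)e^{\Theta}$ is at least $(g(\theta)-\kS t)e^{\Theta}$. Integrating over $[0,1]$ gives
\[
\kS\ge\frac{1/2+\int_0^1g(\theta(t))e^{\Theta(t)}\diff t}{\int_0^1te^{\Theta(t)}\diff t}.
\]
Let $\theta$ take the values $0,\,0.5,\,1.5,\,3,\,5,\,12$ on steps ending at $0.3,\,0.6,\,0.8,\,0.9,\,0.96,\,1$. The numerator exceeds $1.0777$ and the denominator is less than $0.8209$. So $\kS>1.31$.

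For a single buyer, take $\tilde R=1.63$, with $\theta=0$ on $[0,0.15]$ and $\theta=2$ on $(0.15,0.472]$. Then
\[
\tilde\Lambda(w)=\max\{0,\ 2w-0.452325\}\le\max\{0,\ 2w-1+g(2)\}\le\Lambda(w)\qquad(0\le w\le\tfrac12),
\]
since $1-g(2)<0.433$. At $t=0.472$ we have $\tilde w<0.4995$ and $\tilde u>0.631$. If $\kB<1.63$, then Lemma~\ref{lem:compB} and \eqref{eq:fit} would give $\tilde u\le u\le\kB-1<0.63$ at that level. So $\kB\ge1.63$.

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

Write $\sigma_0=nm/(n+1)$ and $\sigma_1=nm/(m+1)$ for the two coefficients in \eqref{eq:tent}.

\begin{lemma}\label{lem:slopes}
Suppose that an algorithm has $\be[\alg]=\sum_ld_lD(x_l)$, where $d_l\ge0$ and $x^-\le x_l\le x^+$. Let $\gamma>0$, and suppose that
\[
\sum_ld_l(1-x_l)\ge\gamma\sigma_0,\qquad\sum_ld_lx_l\ge\gamma\sigma_1,\qquad
\max_pM(p)\le\min\{\sigma_0x^-,\ \sigma_1(1-x^+)\}.
\]
Then $\be[\alg]\ge\gamma\,\be[\opt]$.
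\end{lemma}
\begin{proof}
By \eqref{eq:layer} and Lemma~\ref{lem:prophet}, it suffices to show that $A(p):=\sum_ld_l\Gamma(p,x_l)$ is at least $\gamma M(p)$. For $p\le x^-$, we have $A(p)=p\sum_ld_l(1-x_l)\ge\gamma\sigma_0p$, and \eqref{eq:tent} applies. The case $p\ge x^+$ is symmetric. In between, concavity gives $A(p)\ge\min\{A(x^-),A(x^+)\}\ge\gamma\max M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
\emph{The case $n=m=2$.} By \eqref{eq:reflection}, $\be[Z\mid I,J]$ is $1/2$, $2/3$ or $7/6$ according as $(I,J)$ is $(1,1)$, one of $(1,2)$ and $(2,1)$, or $(2,2)$. Hence
\[
M(p)=\tfrac43\,p(1-p)+\tfrac12\,p^2(1-p)^2\le\tfrac{35}{96}<\tfrac49 .
\]
Run Algorithm~\ref{alg:threshold} with $c=\infty$ and $x=2/5$, but use the quantile $2/3$ for a seller who finds $h=0$ and $r=2$. As in Lemma~\ref{lem:threshold}, a free decision at quantile $x$ contributes $D(x)$. The expected numbers of free decisions are as follows.
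\[
\begin{array}{c|cccccc}
\text{order}&\text{SSBB}&\text{SBSB}&\text{SBBS}&\text{BSSB}&\text{BSBS}&\text{BBSS}\\ \hline
\text{at }2/3&4/3&1&1&0&0&0\\
\text{at }2/5&58/45&7/5&2/3&8/5&1&0
\end{array}
\]
So $\be[\alg]=\frac59D(2/3)+\frac{134}{135}D(2/5)$. The two sums in Lemma~\ref{lem:slopes} are $527/675$ and $518/675$, and both exceed $3/4$. Since $\sigma_0=\sigma_1=4/3$, the lemma applies with $[x^-,x^+]=[1/3,2/3]$ and $\gamma=9/16$.

\emph{The case $n=1$, $3\le m\le6$.} For a schedule, $d_i=(N-i)y_i/N$. The first two conditions of Lemma~\ref{lem:slopes} become
\[
\Sigma_0:=\sum_{i=1}^m(N-i)y_{i+1}\ge\gamma\,\frac{m(m+1)}2,\qquad
\Sigma_1:=m-\sum_{i=1}^my_{i+1}\ge\gamma m .
\]
The schedules $x_i=1-y_{i+1}/y_i$ below, with $y_1=1$, satisfy them for $\gamma=0.55$.
\[
\begin{array}{c|l|c|cc}
m&y_2,\dots,y_{m+1}&[x^-,x^+]&\Sigma_0&\Sigma_1\\ \hline
3&.8,\ .38,\ .16&[1/5,3/5]&3.32&1.66\\
4&.8,\ .56,\ .28,\ .14&[1/5,1/2]&5.58&2.22\\
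5&.8,\ .64,\ .42,\ .21,\ .11&[1/5,1/2]&8.35&2.82\\
6&.8,\ .64,\ .51,\ .38,\ .19,\ .10&[1/5,1/2]&11.66&3.38
\end{array}
\]
Since $M=f_m/N$, the third condition asks for $f_3\le6/5$, and for $f_m\le m/2$ when $m=4,5,6$. The $j$-th term of $f_m$ has maximum $j(j+1)^{-1-1/j}$. For $j=1,\dots,6$, these maxima are at most $.25$, $.39$, $.48$, $.54$, $.59$ and $.62$. So the condition holds, and $C_{1,m}\le20/11<2\sqrt2-1$.

\emph{The case $n=1$, $m\ge7$.} We use Theorem~\ref{thm:known}. For real $m\ge7$, let $\psi(m)=(m+1)^{m+1}/(m+3)^m$. Then $\psi(m)\ge(m+3)e^{-2}$. The trapezoid bound $\ln\frac{m+3}{m+1}\le\frac1{m+1}+\frac1{m+3}$ gives
\[
\frac{\psi'(m)}{\psi(m)}=\frac3{m+3}-\ln\frac{m+3}{m+1}\ge\frac{m-1}{(m+1)(m+3)} .
\]
Hence $\psi'(m)\ge\frac34e^{-2}>0.094$. Since $\psi(7)>1.67>1+7\cdot0.094$, we get $\psi(m)>1+0.094\,m$ for all $m\ge7$. Therefore $C_{1,m}\le R_{1,m}<1/0.547<2\sqrt2-1$.
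\end{proof}

\end{document}
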